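# Learning Grid Sensitivities in Logarithmic Time: Online Feedback Optimization with Echo Excitation

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we determine how the learning time of model-free Online Feedback Optimization (OFO) grows with the number $n$ of inverters. Persistent excitation takes at least $n$ steps. We show that, at fixed accuracy and noise level, the optimal order is $\log n$. We consider the nonlinear AC power flow on an unknown, possibly meshed and unbalanced network with bounded R/X ratio and moderate, unmeasured loads. The inverters share a fixed total capacity, and each measures its voltage magnitude with Gaussian noise. We propose an excitation in which they replay their measured voltage response as reactive power. If the loads stay nearly constant during this search, every row of the sensitivity is learned to root-mean-square accuracy $\epsilon$ in $\mathrm{poly}(1/\epsilon)\log n$ steps. On networks of series lines the search is needed only once. Under strong monotonicity, OFO then tracks the AC Optimal Power Flow solution for slowly varying loads, with a number of steps per update independent of $n$. Conversely, on a two-line feeder every method needs $\Omega(\log n)$ steps, every excitation fixed in advance needs $\Omega(n)$, and every method that ignores which sensor belongs to which inverter needs $\Omega(n/\log n)$.

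## I. Introduction

The controllable power in a distribution grid is spread over a growing number of small inverters. Coordinating them through an AC Optimal Power Flow (AC-OPF) requires a network model and load measurements, which operators often lack.

Online Feedback Optimization (OFO) [1], [2] reduces this requirement to output measurements and the input-output sensitivity. Picallo, Ortmann, Bolognani and Dörfler [3] proposed to learn the sensitivity as well, by recursive least squares. Their guarantee assumes a random-walk model of the sensitivity and persistent excitation, meaning that the input increments span the whole input space. With $n$ inverters, such an excitation takes at least $n$ steps, and it must be repeated as the operating point moves. They leave open how to design an excitation that explores only the relevant directions.

Related approaches keep this dependence on $n$. First, later estimators [4]–[6] shape or reduce the perturbations, but still rely on excitation of full rank. Second, zeroth-order methods [7], [8] explore all input directions through the cost. Finally, grid probing [9] identifies a linearized radial feeder with one probing direction per probed bus, including every leaf.

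There is a reason for this. A grid multiplies a perturbation by its sensitivity $H$, whereas the optimizer needs products with $H^T$. Without the transpose, even a rank-one matrix can require $n$ products, unless one has prior information on its row space [10], [11]. Noise adds a second obstacle: when $n$ small inverters are perturbed independently, their effects largely cancel, and the response is of order $n^{-1/2}$.

In this paper we overcome both obstacles using two physical facts: the network is passive, and each inverter measures the voltage where it injects. We assume bounded R/X ratios, moderate loading, a fixed total inverter capacity and Gaussian sensor noise. Our contributions are as follows. First, we design an *echo excitation* that learns the sensitivity of the exact AC power flow in $O(\log n)$ steps at fixed accuracy, provided that the loads stay nearly constant meanwhile. Second, we prove that on networks of series lines the directions it finds, whose number is bounded independently of $n$, remain valid at all operating points. Third, we certify that the resulting OFO tracks the AC-OPF solution under slow load variation and strong monotonicity. Fourth, we prove that $\log n$ is optimal, and that pre-designed excitations and black-box controllers are exponentially slower.

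Replaying outputs as inputs is a power iteration. It has been used to estimate system gains [12] and analyzed under noise for symmetric matrices [13]. Here the map is nonlinear, saturated and non-symmetric, and no spectral gap is assumed. Our analysis borrows the two-trajectory argument of [14] and a trace identity from [15]. The lower bound follows the information-growth idea of [16].

Section II presents the model, and Section III the method and its guarantees. Section IV analyzes a test feeder and gives the lower bounds. Section V concludes.

## II. Preliminaries: Grid Model, AC-OPF and OFO

### A. Grid Model

A node is one phase of a non-slack bus. Let $Y=Y^T$ be the invertible admittance matrix of these nodes. The slack voltage is fixed, and the zero-injection voltage profile $w$ has nonzero entries. We write the voltage phasors as $w_kV_k$. For wye-connected power injections $s$, the power flow equations are

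$$V=\mathbf 1+Z(\bar s/\bar V),\qquad Z=\operatorname{diag}(w)^{-1}Y^{-1}\operatorname{diag}(\bar w)^{-1},\tag{1}$$

with entrywise division. We decompose $Z=R+\mathrm jX$ with Hermitian $R,X$, and measure loading by $\|s\|_Z=\max_k\sum_l|Z_{kl}||s_l|$. Under Assumption 1 below, (1) has exactly one solution with $\|V-\mathbf 1\|_\infty\le1/2$. The grid operates at this solution.

There are $n\ge2$ inverters. Inverter $i$ injects $(p_i+\mathrm jq_i)/n$ with $|p_i|,|q_i|\le1$, so the total capacity is the power base. With the input $u=(p,q)$ and the unmeasured loads $d\in\mathcal D$,

$$s=d+E(p+\mathrm jq)/n,$$

where column $i$ of $E$ is the unit vector of the node of inverter $i$.

The output $y=h(u,d)$ collects the logarithmic magnitudes $\ln|w_kV_k|$ at the sensors. Sensors $1,\dots,n$ are located at inverters $1,\dots,n$, and there may be any number of further sensors. In one *step* we apply an input and read $y$, with independent $\mathcal N(0,\nu^2)$ errors. The load sequence $d_t$ is unknown and deterministic. The controller does not know $Y$, $w$ or $E$.

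For vectors with $n$ or $2n$ entries we use $\langle x,x'\rangle=x^Tx'/n$ and $\|x\|^2=\langle x,x\rangle$. We measure the sensitivity $H=\nabla_uh=[H^p\;H^q]$ and its rows $H_k$ by

$$\|H\|_*=\sup_{\|x\|\le1}\|Hx\|_\infty .$$

Thus $\|H_k\|_*=\|nH_k^T\|$ is a root-mean-square, over the inverters, of the sensitivity per unit of injected power.

### B. AC Optimal Power Flow and OFO

Set-points lie in a closed convex set $\mathcal U\subset[-1+\sigma,1-\sigma]^{2n}$, which leaves a margin $\sigma\in(0,1/2]$ for excitation. As in [3], the goal is to track the solution of

$$\min_{u\in\mathcal U}\;f(u)+g(h(u,d_t)),\tag{2}$$

where $f$ is an operational cost and $g$ a voltage penalty. Given estimates $\hat H$ and $\hat y$ at the current set-point, the OFO update is

$$u^{i+1}=\Pi_{\mathcal U}\big[u^i-\alpha\big(\nabla f(u^i)+n\hat H^T\nabla g(\hat y)\big)\big].\tag{3}$$

Gradients in $u$ refer to $\langle\cdot,\cdot\rangle$, which explains the factor $n$.

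## III. Online Feedback Optimization with Echo Excitation

### A. Sensitivity Estimation

A reactive *probe* along $x\in\mathbb R^n$ applies each input $u+(0,alx/N)$, $l=\pm1,\dots,\pm N$, for $M$ steps. From the averaged readings $\bar y_l$ it forms the central difference

$$z=\frac1a\sum_lc_l\bar y_l,\qquad c_l=\frac{(-1)^{l+1}N\,(N!)^2}{l\,(N-l)!\,(N+l)!},\tag{4}$$

which approximates $H^qx$. An active probe perturbs $p$ instead.

Given directions $b^1,\dots,b^r\in[-1,1]^n$ and their probes $z^{p,l},z^{q,l}$, we use the regularized least-squares estimate

$$\hat H^\bullet=\frac1n\sum_{l=1}^rz^{\bullet,l}(b^l)^TW,\qquad W=\Big(I+\frac1n\sum_{l=1}^rb^l(b^l)^T\Big)^{-1},\tag{5}$$

for $\bullet\in\{p,q\}$. Exact probes would give $\hat H^\bullet=H^\bullet(I-W)$. Hence we look for a few directions that make $H^pW$ and $H^qW$ small.

### B. Echo Excitation

The response to a random probe is far below the noise level. However, it is coherent across the inverters, whereas the noise is not. Replaying the readings amplifies the coherent part, while most of the noise cancels in the network. Below, $\operatorname{sat}$ clips each entry to $[-1,1]$.

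> **Algorithm 1: Echo search**
>
> **Parameters:** gain $\Gamma$, threshold $\eta$, round length $T_0$, round limit $K+1$.
>
> 1. Start with no directions and $W=I$.
> 2. Begin a round by drawing $b_0$ uniformly from $[-1,1]^n$.
> 3. For $t=0,\dots,T_0$:
>    - Make a reactive probe along $Wb_t$. Let $z_t$ be its first $n$ entries.
>    - If $\|z_t\|\ge\eta$, the round *fires*: store $b_t$, update $W$ by (5), and end the round.
>    - Otherwise set $b_{t+1}=\operatorname{sat}(\Gamma z_t)$.
> 4. If the round fired and fewer than $K+1$ rounds were run, go to 2.
>
> **Output:** the stored directions and $W$.

*Remark 1.* The search uses only reactive power and the inverters' own sensors. By passivity, its directions also serve for active power and for all other sensors.

### C. Convergence Analysis

**Assumption 1.** There are known constants $\kappa,\tau\ge1$ such that:

- (a) $X\succ0$ and $0\preceq R\preceq\sqrt{\kappa^2-1}\,X$;
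- (b) $X_{kk}\le\tau$ at every node;
- (c) $\|s\|_Z\le1/(8\kappa)$ whenever $\|u\|_\infty\le1$ and $d\in\mathcal D$.

Part (a) holds for any network of resistive-inductive elements whose R/X ratios are at most $\sqrt{\kappa^2-1}$. Part (b) bounds the total inverter capacity relative to the short-circuit power. Part (c) is a standard solvability condition [17] with a smaller constant. The topology and the number of buses are unrestricted.

The next assumption is needed only to reuse the directions at other operating points.

**Assumption 2.** The network consists of series lines, without shunts or off-nominal transformers. All buses have one phase, or all have three, and the slack voltages have unit magnitude. For a known $\kappa'$, each line admittance matrix satisfies $-\operatorname{Im}(v^*y_ev)\ge\|y_e\|\,v^*v/\kappa'$ for all $v$.

From now on, $C$ denotes constants that depend only on $\kappa$, $\tau$ and, when used, $\kappa'$. Exponents $c$ depend only on $\kappa$. Their values may change between occurrences.

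**Theorem 1.** Let Assumption 1 hold, and let $\epsilon\in(0,1/2)$, $u\in\mathcal U$, $d\in\mathcal D$. For suitable $C,c$, put

$$P_\epsilon=C\epsilon^{-c},\qquad T_\epsilon=\lceil P_\epsilon(1+\nu^2/\sigma^2)\rceil .$$

The parameters can be chosen from $n,\epsilon,\sigma,\nu$ and the known constants so that no input is perturbed by more than $\sigma$ and the following holds.

(i) *Search.* Algorithm 1 takes at most $T_\epsilon\ln n$ steps and returns at most $P_\epsilon$ directions. If $\|d_t-d\|_Z\le\sigma e^{-P_\epsilon}$ throughout these $T_\epsilon\ln n$ steps, then with probability at least $1-\epsilon$,

$$\|H^pW\|_*\le\epsilon,\qquad\|H^qW\|_*\le\epsilon\tag{6}$$

at $(u,d)$. Under Assumption 2, with the same probability, (6) holds simultaneously on all of $\mathcal U\times\mathcal D$.

(ii) *Estimation.* After such a search, computing (5) from fresh probes takes at most $T_\epsilon$ steps. If $\|d_t-d\|_Z\le\sigma/P_\epsilon$ during them, then

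$$\mathbb E\|\hat H_k-H_k\|_*\le C\epsilon\quad\text{for every sensor }k.\tag{7}$$

Under Assumption 2, the same holds at any other operating point, even one chosen from earlier data.

*Proof.* See Appendices A and B. ∎

For tracking we use the monotonicity condition of [3].

**Assumption 3.** The penalty is $g(y)=\sum_k\pi_kg_k(y_k)$, where $\pi$ is a probability vector and each $g_k'$ is bounded by $L_g$ and $L_g$-Lipschitz. For every $d\in\mathcal D$, the gradient of the objective in (2) is $\mu$-strongly monotone and $L$-Lipschitz on $\mathcal U$.

Quadratic voltage penalties have this form once they are continued linearly outside the attainable voltage range.

**Theorem 2.** Let Assumptions 1–3 hold, and run one search as in Theorem 1(i). Then apply (3) with $\alpha=\mu/L^2$ every $2T_\epsilon$ steps, using $\hat H$ from (5) and the average $\hat y$ of $T_\epsilon$ readings. Suppose that from one update to the next the loads stay within $\sigma/P_\epsilon$ of their initial value in $\|\cdot\|_Z$. Let $u^{i*}$ solve (2) at the time when $u^i$ is set. Then

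$$\mathbb E\|u^i-u^{i*}\|\le\Big(1-\frac{\mu^2}{L^2}\Big)^{i/2}\mathbb E\|u^0-u^{0*}\|+\frac{CL_gL^2}{\mu^3}\,\epsilon .\tag{8}$$

Without Assumption 2, (8) holds if each update includes a new search that meets the load condition of Theorem 1(i).

*Proof.* See Appendix C. ∎

On line networks, the number of inverters therefore affects only the length of the initial search. Afterwards the update period, the admissible load variation and the error bound are all independent of $n$.

## IV. Test Case

We now analyze a feeder on which the learning time of every method can be bounded from below.

### A. Setup

- **Grid:** two single-phase lines of impedance $\mathrm j/16$ connect a slack bus of voltage $1$ to two buses, labeled $+1$ and $-1$. There are no loads.
- **Inverters:** inverter $i$ is connected to bus $\chi_i\in\{\pm1\}$. Only $\chi$ is unknown.
- **Sensors:** there is one at each inverter, and sensor $n+1$ is at bus $+1$. The noise level is $\nu>0$.
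- **Cost:** $f(u)=\|u\|^2/2$, $g(y)=y_{n+1}$ and $\mathcal U=[-1/2,1/2]^{2n}$, with solution $u^*$.

Assumptions 1–3 hold with $\kappa=\tau=\kappa'=L_g=1$, $\mu=1/2$ and $L=2$.

We call a method *label-blind* if its inputs and its final answer do not change when the first $n$ sensor channels are permuted, with the same permutation at all times. This includes every method that sees only cost values. It also includes the controller of [3] with diagonal covariances, since its estimator then treats each sensor separately.

### B. Results

**Theorem 3.** Consider a possibly randomized method that applies $T$ inputs with $\|u_t\|_\infty\le\sigma$, where $0<\sigma\le1$. Suppose that it achieves one of the following goals for every $\chi$:

- it returns a row with $\mathbb E\|\hat H_{n+1}-H_{n+1}(0,0)\|_*\le1/256$;
- it returns an input with $\mathbb E\|\hat u-u^*\|\le1/256$.

Then:

(a) $T\ge32(\nu/\sigma)^2\ln(n/8)$.

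(b) If the inputs are chosen without using the readings, then $T\ge16(\nu/\sigma)^2\,n$.

(c) If the method is label-blind, then $T\ge\dfrac{n/8-\ln(n+1)}{\ln\big(1+(n+1)/\nu^2\big)}$.

*Proof.* See Appendix D. ∎

For a fixed small accuracy, constant loads and $\nu\ge\sigma$, Theorems 1 and 3(a) show that the worst-case time to learn the sensitivity is

$$\Theta\big((\nu/\sigma)^2\log n\big).$$

Taking $\sigma=1$ in Theorem 3 allows all inputs. Together with Theorem 2, this shows that reaching the AC-OPF solution also takes $\Theta(\log n)$ steps at fixed accuracy and noise level. By (b), no estimator can attain this rate from white, sinusoidal or any other pre-designed excitation. By (c), feedback alone is not enough either: a method must use the pairing between sensors and inverters.

## V. Conclusion and Outlook

Under Assumption 1, the sensitivity of an AC grid can be learned to fixed accuracy by exciting a number of directions that does not grow with the number of inverters. With nearly constant loads, echo excitation finds these directions from noisy magnitudes in logarithmic time. This order is optimal and exponentially smaller than that of any pre-designed excitation.

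These results concern scaling in $n$, and we have not tested the method numerically. The degree $c$ given by the proof is large. The load variation allowed during the search is independent of $n$, but exponentially small in a power of $1/\epsilon$. Improving both is the main step towards practical tuning rules. Hard voltage constraints and delta-connected devices also remain open.

## Appendix A: Structure of the Sensitivity

Write $|v|_2$ for the Euclidean norm and $|v|_X^2=v^*Xv$. For square matrices, $\|\cdot\|$ is the spectral norm. Assumption 1(a) gives $\|X^{-1/2}ZX^{-1/2}\|\le\kappa$, that is,

$$|v^*Zv'|\le\kappa|v|_X|v'|_X.\tag{9}$$

In particular $|Z_{kl}|\le\kappa\tau$, and so $\|Ex/n\|_Z\le\kappa\tau\|x\|$.

*Smoothness.* For independent complex vectors with $\|s\|_Z,\|s'\|_Z<1/4$, the map

$$(V,V')\mapsto\big(\mathbf 1+Z(s'/V'),\;\mathbf 1+\bar Z(s/V)\big)$$

is a contraction of the set $\|V-\mathbf 1\|_\infty,\|V'-\mathbf 1\|_\infty\le1/2$. Its fixed point is holomorphic in $(s,s')$, as a locally uniform limit of holomorphic iterates. For $s'=\bar s$, uniqueness gives $V'=\bar V$, and we recover (1).

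Hence $\ln|V_k|$ extends to the holomorphic function $(\ln V_k+\ln V'_k)/2$, which is bounded by $1$. By Cauchy's estimates, its first two derivatives with respect to $\|\cdot\|_Z$ are bounded by absolute constants on

$$\|s\|_Z,\ \|s'\|_Z\le3/16.\tag{10}$$

**Lemma 1.** Let $G$ consist of the first $n$ rows of $H^q$. Put $S=(G+G^T)/2$, $\|x\|_S^2=\langle x,Sx\rangle$ and $C_0=9\kappa\tau$. Then $S\succeq0$ and

$$\operatorname{tr}S\le C_0,\qquad|\langle x',Gx\rangle|\le9\kappa\|x'\|_S\|x\|_S,\qquad\|H^\bullet x\|_\infty\le C_0\|x\|_S.\tag{11}$$

Under Assumption 2, $S(u',d')\preceq C\,S(u,d)$ for any two operating points.

*Proof.* Let $D=\operatorname{diag}(\bar s/\bar V^2)$ and $D_0=|D|^{1/2}$. The entrywise modulus $|Z|$ is symmetric. So $\|D_0ZD_0\|$ is at most the spectral radius of $|Z|D_0^2$, which is at most $4\|s\|_Z\le1/(2\kappa)$.

With $\kappa_0=\sqrt{\kappa^2-1}$,

$$ZX^{-1}Z^*=X+RX^{-1}R\preceq X+\kappa_0R,$$

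and the right side is the Hermitian part of $(\kappa_0-\mathrm j)Z$. Since $|\kappa_0-\mathrm j|=\kappa$, we obtain

$$|D_0Z\iota|_2^2\le\tfrac12|\iota|_X^2\ \text{ for all }\iota,\qquad\|D_0X^{1/2}\|^2\le\tfrac12.\tag{12}$$

Put $\phi_x=Ex/(n\bar V)$. Differentiating (1) in the reactive direction $x$ gives

$$\dot V=Z\iota,\qquad\iota+D\overline{Z\iota}=-\mathrm j\phi_x .$$

In the active direction the right side is $\phi_x$. In both cases (12) gives $|D\overline{Z\iota}|_X\le|\iota|_X/2$, so

$$\tfrac23|\phi_x|_X\le|\iota|_X\le2|\phi_x|_X.$$

The output at node $k$ has derivative $\operatorname{Re}(\dot V_k/V_k)$. For the reactive direction this means $\langle x',Gx\rangle=\operatorname{Im}\big((-\mathrm j\phi_{x'})^*\dot V\big)$. Taking $x'=x$ and using (12),

$$\|x\|_S^2=|\iota|_X^2+\operatorname{Im}(\dot V^T\bar D\dot V)\ge\tfrac12|\iota|_X^2.$$

By (9), also $|\langle x',Gx\rangle|\le2\kappa|\phi_{x'}|_X|\phi_x|_X$. Therefore

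$$\tfrac29|\phi_x|_X^2\le\|x\|_S^2\le2\kappa|\phi_x|_X^2,\tag{13}$$

and the second bound in (11) follows. Each orthonormal basis vector $x=\sqrt n\,e_i$ has $|\phi_x|_X^2\le4\tau/n$, which gives the first. The third follows from $|\dot V_k/V_k|\le2\kappa\sqrt\tau|\iota|_X$ and (13).

Now let Assumption 2 hold. For a nodal vector $v$, extended by zero at the slack, define $\mathcal E(v)=\sum_e\|y_e\||\nabla_ev|_2^2$, where $\nabla_e$ is the difference across line $e$. The profile $w$ is the same unit-modulus vector at every bus. Hence

$$v'^*Z^{-1}v=\sum_e(\nabla_ev')^*\tilde y_e\nabla_ev,$$

with $\tilde y_e$ unitarily similar to $y_e$. Imaginary parts give $|\iota|_X^2\le\mathcal E(Z\iota)\le\kappa'|\iota|_X^2$. With (9) and (12), this yields

$$|\phi|_X\asymp\sup_{v\ne0}\frac{|\phi^*v|}{\sqrt{\mathcal E(v)}},\qquad\sum_k|s_k||v_k|^2\le C\mathcal E(v),\tag{14}$$

where $\asymp$ denotes equality up to factors $C$.

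We next use a Caccioppoli-type estimate. Let $U=V-\mathbf 1$, and let $F_b$ be the Euclidean norm of $v$ over the phases of bus $b$. Put

$$\mathcal A=\sum_{e=bb'}\|y_e\|(F_b^2+F_{b'}^2)|\nabla_eU|_2^2.$$

Multiply $Z^{-1}U=\bar s/\bar V$ by $(F^2U)^*$, and expand

$$\nabla_e(F^2U)=\tfrac12(F_b^2+F_{b'}^2)\nabla_eU+\tfrac12(F_b^2-F_{b'}^2)(U_b+U_{b'}).$$

Take imaginary parts, and use $\|U\|_\infty\le1/2$, $|F_b-F_{b'}|\le|\nabla_ev|_2$ and Cauchy–Schwarz. This gives

$$\frac{\mathcal A}{2\kappa'}\le C\sqrt{\mathcal A\,\mathcal E(v)}+\sum_k|s_k|F_{b(k)}^2,$$

where $b(k)$ is the bus of node $k$. The last sum is at most $C\mathcal E(v)$, by (14) applied to $F$ repeated on all phases. Hence $\mathcal A\le C\mathcal E(v)$.

The product rule now gives $\mathcal E(Vv),\mathcal E(v/V)\le C\mathcal E(v)$. By (13) and (14), $\|x\|_S\asymp|Ex/n|_X$, and the right side does not depend on the operating point. ∎

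**Lemma 2.** Let $A\ge1$ and $\zeta,\nu_0\in(0,1/2)$, and consider directions with $\|x\|\le1$ and $\|x\|_\infty\le A$. The probe (4) can be tuned to perturb each input by at most $\sigma$ and to take at most

$$CA^2\nu_0^{-2}\ln^3(1/\zeta)\,(1+\nu^2/\sigma^2)$$

steps, with the following property. If $\|d_t-d\|_Z\le\delta:=\sigma\zeta^2/(CA)$ during the probe, then

$$z=H^\bullet x+e(x)+\xi.$$

Here $\xi$ does not depend on $x$, and its entries are i.i.d. centered Gaussians of variance at most $\nu_0^2$. Given the starting time, $e$ is deterministic and satisfies

$$\|e(0)\|_\infty\le\zeta,\qquad\|e(x)-e(x')\|_\infty\le\zeta\|x-x'\|.$$

*Proof.* Take $a=\sigma/(32\kappa\tau A)$. The weights in (4) differentiate polynomials of degree at most $2N$ exactly, and $|c_l|\le N/|l|$. Since $\sum_lc_l=0$, we have $\|e(0)\|_\infty\le CN^2\delta/a$.

Regard $x$ as an input direction. Replacing $d_t$ by $d$ changes the Jacobian of $e$ by at most $CN\delta$ in $\|\cdot\|_*$, and turns it into

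$$\sum_lc_l\frac lN\,H^\bullet\Big(u+\frac{al}Nx,d\Big)-H^\bullet(u,d).$$

For complex $|\lambda|\le2$, the input $u+a\lambda x$ stays within (10). So the $i$-th Taylor coefficient of $\lambda\mapsto H^\bullet(u+a\lambda x,d)$ has norm at most $C2^{-i}$. The terms with $i<2N$ cancel in the displayed expression, which is therefore at most $CN4^{-N}$.

Both bounds on $e$ follow with $N=\lceil C\ln(1/\zeta)\rceil$. The noise variance is at most $4N^2\nu^2/(a^2M)$, so $M=1+\lfloor4N^2\nu^2/(a\nu_0)^2\rfloor$ suffices. The probe takes $2NM$ steps. ∎

## Appendix B: Proof of Theorem 1

A non-symmetric matrix can have a large norm and only small eigenvalues, in which case replaying gives no sustained growth. The next lemma rules this out. It is a quantitative statement in the spirit of the Keldysh–Lidskii completeness theorems.

**Lemma 3.** Let a real matrix $B$ and its symmetric part $S_B\succeq0$ satisfy the first two bounds in (11), in place of $G$ and $S$. Suppose $\|S_B\|\ge\epsilon_1$, where $\epsilon_1\in(0,1)$. For suitable constants, put $\rho=\epsilon_1^c/C$ and $\Lambda=\exp(C\rho^{-4})$. Then there is $\theta\in[\rho/2,\rho]$ such that $B$ has an eigenvalue of modulus greater than $\theta$, and

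$$\|(\lambda I-B/\theta)^{-1}\|\le\Lambda\quad\text{for all }|\lambda|=1.\tag{15}$$

*Proof.* By (11), $B=S_B^{1/2}B_0S_B^{1/2}$ with $\|B_0\|\le9\kappa$. So the nuclear norm of $B$ is at most $C_1=9\kappa C_0$, and its eigenvalues satisfy $\sum_i|\lambda_i|\le C_1$. Moreover, $B=S_B+\mathrm jJ$ with $J$ Hermitian and $9\kappa S_B\pm J\succeq0$.

Let $\varphi=\arctan(9\kappa)$, and fix $\gamma>1$ with $\gamma\varphi<\pi/2$. We use [15, Theorem 1.4] for the function $t_+^\gamma$. It provides, for the Hermitian pair $S_B,J$, a positive measure $\mathfrak m$ on $\mathbb R^2$ with

$$\operatorname{tr}(x_1S_B+x_2J)_+^\gamma=\int(x_1v_1+x_2v_2)_+^\gamma\,d\mathfrak m(v)\quad\text{for all real }x_1,x_2.$$

The choices $(x_1,x_2)=(-9\kappa,\pm1)$ show that $|v_2|\le9\kappa v_1$ almost everywhere. Hence

$$\operatorname{tr}(S_B+zJ)^\gamma=\int(v_1+zv_2)^\gamma\,d\mathfrak m$$

for real $|z|<1/(9\kappa)$. Both sides are holomorphic in the strip $|\operatorname{Re}z|<1/(9\kappa)$. For the left side, restrict to the range of $S_B$, where $S_B+zJ$ has positive definite Hermitian part. For the right side, use domination by a multiple of $v_1^\gamma$.

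The identity thus holds at $z=\mathrm j$. Since $|\arg(v_1+\mathrm jv_2)|\le\varphi$, its real part gives

$$C_1\max_i|\lambda_i|^{\gamma-1}\ge\sum_i|\lambda_i|^\gamma\ge\cos(\gamma\varphi)\operatorname{tr}S_B^\gamma\ge\cos(\gamma\varphi)\,\epsilon_1^\gamma .$$

So the spectral radius is at least $\rho:=(\cos(\gamma\varphi)\epsilon_1^\gamma/C_1)^{1/(\gamma-1)}$.

At most $2C_1/\rho$ eigenvalues have modulus in $[\rho/2,\rho]$. Their moduli cut this interval into pieces, and we let $\theta$ be the midpoint of the longest. The circle of radius $\theta$ has distance at least $\omega=\rho^2/(12C_1)$ from the spectrum. At such a distance, the resolvent bound of [18, Ch. 2] states

$$\|(zI-B)^{-1}\|\le\sum_{i\ge0}\frac{\|B\|_F^i}{\sqrt{i!}\,\omega^{i+1}}.$$

By Cauchy–Schwarz this is at most $\sqrt2\,\omega^{-1}\exp(C_1^2/\omega^2)$, which proves (15). ∎

*Step 1: Parameters.* Take $\epsilon_1=\epsilon^2/C$, and take $\rho,\Lambda$ from Lemma 3. Set

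$$\Gamma=\frac4\rho,\qquad\eta=\frac1{32C_0^2\Gamma^2},\qquad K=\Big\lceil\frac{8C_0^3}{\eta^2}\Big\rceil,\qquad\beta=\frac\epsilon{2(K+1)},$$

$$\zeta=\min\Big\{\frac\eta8,\frac1{C\Gamma\Lambda}\Big\},\qquad T_0=\Big\lceil\log_2\frac{2n\sqrt{K+1}\,\Lambda}\beta\Big\rceil.$$

In every round, $I/(K+1)\preceq W\preceq I$ and $Wb=b-\sum_lb^l\langle b^l,Wb\rangle$. So for $b\in[-1,1]^n$, Lemma 2 applies to $Wb$ with $A=K+1$. We fix $\nu_0$ in the next step. The matrices $G$ and $S$ are evaluated at $(u,d)$.

*Step 2: Noise.* Condition on the history before a round. Let $\xi_0,\dots,\xi_{T_0}$ be the noise vectors that its probes would have if the round ran to the end. They are independent of $b_0$. Call the noise *regular* if, for every $t\le T_0$,

$$\|\xi_t\|\le\eta/4,\qquad\#\{i:|\xi_{t,i}|>1/(2\Gamma)\}\le\zeta^2n.$$

An entry exceeds $1/(2\Gamma)$ with probability at most $\pi_0=2\exp(-1/(8\Gamma^2\nu_0^2))$. If $\nu_0^2\le\eta^2/32$ and $\pi_0\le\zeta^2/2$, Chebyshev's inequality bounds the probability of irregular noise by

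$$\frac{T_0+1}n\Big(\frac{2^{11}\nu_0^4}{\eta^4}+\frac{4\pi_0}{\zeta^4}\Big).$$

The quantities $(T_0+1)/n$, $\Gamma$, $1/\eta$, $1/\beta$ and $\ln(1/\zeta)$ are all at most $C\epsilon^{-c}$. Hence some $\nu_0=\epsilon^c/C$ makes this probability at most $\beta$.

Under regular noise, $\|z_t-GWb_t\|\le2\zeta+\eta/4\le\eta/2$. If the round fires at $t$, then (11) gives

$$\|Wb_t\|_S\ge\eta/(2C_0).\tag{16}$$

If it does not fire at $t$, then $\|Wb_t\|_S^2\le\|GWb_t\|\le2\eta$. By (11),

$$\Gamma\|GWb_t+e_t(Wb_t)\|_\infty\le\Gamma C_0\sqrt{2\eta}+\Gamma\eta/4\le1/2.$$

In that case saturation can act only on the entries with $|\xi_{t,i}|>1/(2\Gamma)$.

*Step 3: Amplification.* Suppose that $\|W^{1/2}SW^{1/2}\|\ge\epsilon_1$, and fix a regular noise sequence. Let $\mathcal T$ be the set of $b_0$ for which the round never fires. We show that $\Pr(b_0\in\mathcal T)\le\beta$.

Lemma 3 applies to $B=W^{1/2}GW^{1/2}$. Choose a real vector $v\neq0$ in the invariant subspace that belongs to the eigenvalues of modulus greater than $\theta$. Take $b_0,b_0'\in\mathcal T$ whose difference is parallel to $W^{-1/2}v$. Run both with the same noise, and put $\Delta_t=b_t-b_t'$. Write

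$$\Delta_{t+1}=\Gamma(GW\Delta_t+r_t).$$

On entries with $|\xi_{t,i}|\le1/(2\Gamma)$, neither run saturates, so $|r_{t,i}|\le\zeta\|W\Delta_t\|$. On the remaining entries, at most $\zeta^2n$ in number, $|r_{t,i}|\le C\|W\Delta_t\|$, because $\operatorname{sat}$ is 1-Lipschitz and $\|G\|_*\le C$. Thus $\|r_t\|\le C\zeta\|W\Delta_t\|$.

By the choice of $\zeta$, the vectors $\psi_t=(\Gamma\theta)^{-t}W^{1/2}\Delta_t$ satisfy

$$\|\psi_{t+1}-(B/\theta)\psi_t\|\le\|\psi_t\|/(2\Lambda),\qquad0\le t<T_0.$$

Define a two-sided sequence by

$$\hat\psi_t=\begin{cases}(B/\theta)^t\psi_0,&t<0,\\ \psi_t,&0\le t<T_0,\\ 0,&t\ge T_0.\end{cases}$$

The negative powers are taken on the chosen invariant subspace, where they decay. So $\hat\psi$ is square summable. Its residual $\hat\psi_{t+1}-(B/\theta)\hat\psi_t$ equals that of $\psi$ for $0\le t<T_0$, apart from an extra term $-\psi_{T_0}$ at $t=T_0-1$. It vanishes for all other $t$. Parseval's identity and (15) give

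$$\|\hat\psi\|_{\ell^2}\le\Lambda\Big(\frac{\|\hat\psi\|_{\ell^2}}{2\Lambda}+\|\psi_{T_0}\|\Big).$$

Therefore $\|\psi_0\|\le2\Lambda\|\psi_{T_0}\|\le4\Lambda2^{-T_0}$, since $\Gamma\theta\ge2$ and $\|\Delta_{T_0}\|\le2$. It follows that

$$|\Delta_0|_2\le\sqrt{n(K+1)}\,\|\psi_0\|\le2\beta/\sqrt n.$$

So every line parallel to $W^{-1/2}v$ meets $\mathcal T$ in a set of length at most $2\beta/\sqrt n$. The projection of $[-1,1]^n$ onto any hyperplane has volume at most $2^{n-1}\sqrt n$. By Fubini's theorem, $\mathcal T$ has volume at most $\beta2^n$, as claimed.

*Step 4: Termination.* By a union bound over at most $K+1$ rounds, the following holds with probability at least $1-\epsilon$: the noise is always regular, and every round with $\|W^{1/2}SW^{1/2}\|\ge\epsilon_1$ fires.

On this event, when $b$ is stored, the Sherman–Morrison formula and (16) show that $\operatorname{tr}(SW)$ decreases by

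$$\frac{\|Wb\|_S^2}{1+\langle b,Wb\rangle}\ge\frac{\eta^2}{8C_0^2}.$$

Since $0\le\operatorname{tr}(SW)\le C_0$, at most $K$ rounds fire. The last round therefore does not fire, and the final $W$ satisfies $\|W^{1/2}SW^{1/2}\|<\epsilon_1$.

By (11), $\|H^\bullet Wx\|_\infty\le C_0\sqrt{\epsilon_1}\|x\|$. Under Assumption 2, Lemma 1 gives the same bound at every operating point, with a larger constant. The choice of $\epsilon_1$ yields (6).

The search uses at most $(K+1)(T_0+1)\le C\epsilon^{-c}\ln n$ probes. Lemma 2 then gives the step count and the load condition in (i).

*Step 5: Estimation.* Probe the stored directions with $A=1$ and $\zeta=\nu_0=\epsilon/(K+1)$ in Lemma 2. This gives the step count and the load condition in (ii). Since $|\langle b^l,Wx\rangle|\le\|x\|$,

$$\|\hat H_k^\bullet-H_k^\bullet\|_*\le\|H^\bullet W\|_*+\sum_l|z_k^{\bullet,l}-H_k^\bullet b^l|.$$

Given the past, the sum has expectation at most $3\epsilon$. The first term is at most $\epsilon$ on the event of Step 4, and at most $C$ always. This proves (7). ∎

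## Appendix C: Proof of Theorem 2

Let $F_i$ be the gradient of the objective in (2) at the time when $u^i$ is set. The direction used in (3) differs from $F_i(u^i)$ by at most

$$L_g\sum_k\pi_k\big(\|\hat H_k-H_k\|_*+C|\hat y_k-y_k|\big).$$

We may take $P_\epsilon\ge\epsilon^{-2}$, so that $\mathbb E|\hat y_k-y_k|\le\nu/\sqrt{T_\epsilon}+C\sigma/P_\epsilon\le C\epsilon$. With (7), the expected gradient error is at most $CL_g\epsilon$.

The derivative bounds on (10) give $\|F_{i+1}(u)-F_i(u)\|\le CL_g\epsilon$ on $\mathcal U$. Strong monotonicity then gives $\|u^{(i+1)*}-u^{i*}\|\le CL_g\epsilon/\mu$.

As in [3], the map $u\mapsto\Pi_{\mathcal U}[u-\alpha F_i(u)]$ fixes $u^{i*}$ and contracts with factor $\vartheta=(1-\mu^2/L^2)^{1/2}$. Since $\alpha\le1/\mu$,

$$\mathbb E\|u^{i+1}-u^{(i+1)*}\|\le\vartheta\,\mathbb E\|u^i-u^{i*}\|+CL_g\epsilon/\mu.$$

Iterating and using $1-\vartheta\ge\mu^2/(2L^2)$ proves (8). If the search is repeated at every update, (7) holds at each set-point without Assumption 2, and the same argument applies. ∎

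## Appendix D: Proof of Theorem 3

*The feeder.* A bus with injection $P+\mathrm jQ$ has output

$$\ell(P,Q)=\tfrac12\ln\Big(\tfrac12+\tfrac Q{16}+\sqrt{\tfrac14+\tfrac Q{16}-\tfrac{P^2}{256}}\Big).$$

For $|P|,|Q|\le1$, the square root lies in $[0.42,0.56]$ and the argument of the logarithm in $[0.86,1.13]$. Differentiation gives

$$\partial_Q\ell\ge1/32,\qquad|\nabla\ell|_2\le1/8,\qquad\|\nabla^2\ell\|\le1/4.$$

The last bound verifies Assumption 3. Assumption 1(c) holds because $\|s\|_Z\le\sqrt2/16$. The bus injections are

$$s_\pm=s_0\pm\frac{\chi^T(p+\mathrm jq)}{2n},\qquad s_0=\frac{\mathbf 1^T(p+\mathrm jq)}{2n}.$$

*Required information.* The optimality condition gives $(p_i^*,q_i^*)=-\nabla\ell(s_+^*)$ if $\chi_i=1$, and zero otherwise. Thus the entries of both $-q^*$ and $nH^q_{n+1}$ are at least $1/32$ where $\chi_i=1$, and zero elsewhere.

Estimate $\chi$ by thresholding the corresponding entries of the answer at $1/64$. If a fraction $\phi$ of the labels is wrong, the error of the answer is at least $\sqrt\phi/64\ge\phi/64$. Hence $\mathbb E\phi\le1/4$.

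Draw $\chi$ uniformly. Let $I_t$ be the mutual information between $\chi$ and the data after $t$ steps, including the method's random seed. Fano's inequality for each label and the concavity of the binary entropy $h_2$ give

$$I_T\ge n\big(\ln2-h_2(1/4)\big)\ge n/8.\tag{17}$$

*Information per step.* Let $(p,q)$ be the next input. Each of the $n+1\le2n$ outputs differs from $\ell(s_0)$ by at most $|\chi^T(p+\mathrm jq)|/(16n)$. The law $\mathcal N(\ell(s_0)\mathbf 1,\nu^2I)$ is determined by the past data. Bounding the conditional mutual information by the relative entropy to this law gives

$$I_{t+1}-I_t\le\frac{\mathbb E\big[(\chi^Tp)^2+(\chi^Tq)^2\big]}{256\,n\nu^2}.\tag{18}$$

(a) For fixed $x$ with $\|x\|_\infty\le\sigma$, the sum $\chi^Tx$ is sub-Gaussian, so $\mathbb E\exp\big((\chi^Tx)^2/(4n\sigma^2)\big)\le\sqrt2$. If $x$ depends on the past data, the Donsker–Varadhan inequality therefore gives

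$$\mathbb E(\chi^Tx)^2\le4n\sigma^2(I_t+1).$$

By (18), $I_{t+1}+1\le\big(1+\sigma^2/(32\nu^2)\big)(I_t+1)$. Since $I_0=0$, we get $I_T+1\le\exp\big(T\sigma^2/(32\nu^2)\big)$. Now use (17).

(b) Here the inputs are independent of $\chi$, so the numerator in (18) is at most $2n\sigma^2$. Hence $I_T\le T\sigma^2/(128\nu^2)$, and (17) gives the claim.

(c) A label-blind method behaves identically if its first $n$ sensors are sorted by bus. So (17) also holds for the sorted data. Reveal in addition the number of inverters on bus $+1$, which carries at most $\ln(n+1)$ nats.

Given this number, the two bus averages are a sufficient statistic for each sorted reading. Each average is a Gaussian observation of a quantity bounded by $1$, with noise variance at least $\nu^2/(n+1)$. It therefore carries at most $\frac12\ln\big(1+(n+1)/\nu^2\big)$ nats. Summing over the steps,

$$n/8\le\ln(n+1)+T\ln\big(1+(n+1)/\nu^2\big),$$

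which is the claim. ∎
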